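\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{criterion}{Criterion}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf{1}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cM{\mathcal{M}}

\title{\textbf{A short proof that comparing many treatments requires common overlap}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a study involves many treatments, some subjects usually have no chance of receiving some of them. McClean et al.\ (2024) asked when identifiable causal parameters can nevertheless respect the ordering of conditional treatment-specific means. Their main theorem says that this requires a subpopulation in which every treatment is possible. Their argument characterizes the stochastic interventions that give comparable parameters, and then studies those interventions where positivity fails. We give a short, direct proof that needs neither step. We arrange the outcomes in a cycle, as in Condorcet's paradox, select the treatment with the smallest parameter, and raise its outcome among subjects who never receive it. The proof uses two distributions, one conditional expectation, and no auxiliary results. It applies to arbitrary causal parameters, whether or not they are defined by interventions.
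\end{abstract}

\section{Introduction} \label{sec:intro}

Ranking hospitals, drugs, or public programs from observational data usually begins by attaching one causal parameter to each of them. The mean potential outcomes are the obvious candidates, but they are not identifiable when some treatments are unavailable to some subjects. One would therefore like to know how much overlap between treatments is needed for any sensible ranking to be identifiable.

\bigskip

\citet{mcclean2024}, building on the axioms of \citet{roessler2021}, made this question precise. Given covariates $V$, they call parameters $V$-comparable if any almost sure ordering of two mean potential outcomes given $V$ is inherited by the two parameters. Their Theorem~1 states that identifiable, $V$-comparable parameters exist only if a set of strata of $V$ with positive probability has access to all the treatments. This theorem is our subject. It is the basis for the trimmed parameters that they go on to estimate.

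\bigskip

The only earlier proof we know is theirs, and it treats means under dynamic stochastic interventions. Their Lemma~1 translates comparability into two properties of the interventional propensity scores. Identifiability is expressed through a third property. Their Lemma~2 then combines the three, one pair of treatments at a time, to show that the interventions cannot move subjects for whom a treatment is unavailable.

\bigskip

We work with the outcomes instead, and apply the definitions of identifiability and comparability once each. No interventional propensity score appears in the proof. As a by-product, the theorem holds for all real-valued parameters, including nonlinear ones. This confirms, in full generality, the comment of \citet{mcclean2024} that the result should not depend on how the parameters are built.

\bigskip

The cyclic arrangement we use is due to \citet{condorcet1785}, and cycles are a familiar hazard in treatment comparisons. \citet{baker2002} showed that conclusions from separate trials need not be transitive, and \citet{lopez2017} made the same point about effects defined on pair-specific overlap populations. \citet{mazaheri2023} embedded Condorcet's profile in a causal problem with omitted outcome labels, letting covariate strata play the voters, as we do. The closest analogue is the aggregation of incomplete rankings under a unanimity requirement \citep{xu2018, okumura2025, okumura2026}, where the obstruction is a cycle of alternatives that no single voter evaluates in full. Our contribution is to show that this classical device proves the positivity theorem directly, for every covariate distribution and every $V$.

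\subsection{Structure of the paper}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:conditions} recalls the criterion, shows the idea with three treatments, and states the theorem. Section~\ref{sec:discussion} discusses its scope. Appendix~\ref{app:proof} contains the whole proof. Appendix~\ref{app:id}, which the proof does not use, checks that several readings of ``identifiable'' agree for stochastic interventions.

\section{Setup and background} \label{sec:setup}

\subsection{Data and nuisance functions}

An observation $(X,A,Y)$ consists of covariates $X \in \bbR^p$, a treatment $A \in \{1,\dots,d\}$ with $d \geq 2$, and an outcome in $\mathcal{Y} \subseteq \bbR$. The set $\mathcal{Y}$ contains at least two values $y_0 < y_1$, so binary outcomes are allowed. We write $\pi_a(X) = \bbP(A=a \mid X)$ for the propensity scores and $Y^1,\dots,Y^d$ for the potential outcomes. Throughout, $V \subseteq X$ is a fixed, possibly empty, subset of the covariates.

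\subsection{Causal assumptions and parameters}

We make the same two causal assumptions as \citet{mcclean2024}.

\begin{assumption} \label{asmp:cons}
\emph{Consistency:} $Y = Y^A$.
\end{assumption}

\begin{assumption} \label{asmp:exch}
\emph{Exchangeability:} $Y^a \ind A \mid X$ for each $a$.
\end{assumption}

Positivity concerns only the law of $(X,A)$, so we fix that law arbitrarily. The counterfactual model $\cM$ consists of all laws of $(X,A,Y^1,\dots,Y^d)$ that have this marginal, have integrable $\mathcal{Y}$-valued potential outcomes, and satisfy Assumption~\ref{asmp:exch}. Each induces a law of $(X,A,Y)$ through Assumption~\ref{asmp:cons}.

\medskip

A \emph{parameter} is any map $\psi: \cM \to \bbR$. It is \emph{identifiable} if it takes the same value at any two members of $\cM$ that induce the same law of $(X,A,Y)$. Parameters that are identifiable or comparable on the larger model in which the law of $(X,A)$ varies remain so on $\cM$, so fixing this law loses no generality.

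\subsection{Dynamic stochastic interventions}

A dynamic stochastic intervention draws a treatment $Q$ with probabilities $q(b \mid V)$, $b = 1,\dots,d$, using independent randomization. Its mean outcome is the parameter
\begin{equation} \label{eq:stochastic}
\bbE(Y^Q) = \sum_{b=1}^d \bbE\{ q(b \mid V)\, Y^b \}.
\end{equation}
The original theorem concerns $\psi_a = \bbE(Y^{Q_a})$, with one intervention $Q_a$ for each treatment $a$.

\section{Comparability and positivity} \label{sec:conditions}

\subsection{Comparability criterion}

The following definition is Criterion~1 of \citet{mcclean2024}.

\begin{criterion} \label{crit:comp}
\textbf{($V$-comparability)} Parameters $\psi_1,\dots,\psi_d$ are $V$-comparable if, under every law in $\cM$ and for every ordered pair $(a,b)$,
\begin{align}
\bbE(Y^a \mid V) > \bbE(Y^b \mid V) \text{ almost surely} &\implies \psi_a > \psi_b, \text{ and} \label{eq:strict} \\
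\bbE(Y^a \mid V) = \bbE(Y^b \mid V) \text{ almost surely} &\implies \psi_a = \psi_b. \label{eq:equal}
\end{align}
\end{criterion}

\noindent The original has a third clause, which is \eqref{eq:strict} with $a$ and $b$ exchanged. We need only \eqref{eq:strict}.

\subsection{An example} \label{sec:example}

Take three treatments, a binary outcome, and $V = X$ uniform on $\{1,2,3\}$. In stratum $x$, treatment $x$ is unavailable and the other two are equally likely. Every pair of treatments thus shares a stratum, but no stratum has all three. Suppose the observed means are those in Table~\ref{tab:cycle}.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
& Treatment 1 & Treatment 2 & Treatment 3 \\
\midrule
$X=1$ & $*$ & $1/3$ & $2/3$ \\
$X=2$ & $2/3$ & $*$ & $1/3$ \\
$X=3$ & $1/3$ & $2/3$ & $*$ \\
\bottomrule
\end{tabular}
\caption{Values of $\bbE(Y^a \mid X)$. The starred entries do not affect the observed data.}
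\label{tab:cycle}
\end{table}

Set the star in column 2 to one and the other stars to zero. Treatment 2 then beats treatment 1 in every stratum, so \eqref{eq:strict} gives $\psi_2 > \psi_1$. Doing this with column 3 instead gives $\psi_3 > \psi_2$, and with column 1 gives $\psi_1 > \psi_3$. Identifiable parameters do not depend on the stars, so they would have to satisfy all three inequalities at once, which is impossible.

\subsection{The necessary positivity assumption}

The same cycle is available whenever common overlap fails.

\begin{theorem} \label{thm:main}
\textbf{(Common overlap is necessary)} Let
\[
C_V = \big\{ v : \bbP\{ \pi_b(X) > 0 \mid V = v \} = 1 \text{ for } b = 1,\dots,d \big\}.
\]
If $\psi_1,\dots,\psi_d$ are any identifiable parameters satisfying \eqref{eq:strict}, and in particular if they are identifiable and $V$-comparable, then $\bbP(V \in C_V) > 0$.
\end{theorem}

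The proof is in Appendix~\ref{app:proof}. Taking $\psi_a = \bbE(Y^{Q_a})$ gives Theorem~1 of \citet{mcclean2024}. To pass from the example to the general case, we place the treatments on a circle. For each subject who lacks a treatment, the mean outcome climbs in equal steps around the circle, starting from that treatment. The one downward step can be placed just before or just after the unavailable treatment, and the data cannot distinguish the two. All other subjects get a constant outcome, so they cancel from every contrast, however coarse $V$ is.

\begin{remark}
The original argument passes through the property that $Q_a$ never makes treatment $a$ less likely than it was observationally (Property~1 there). Comparability alone does not imply this. With $d=2$, $\pi_1(X) = 1/2$, and interventions $Q_1$ and $Q_2$ that assign treatment 1 with probabilities $0.4$ and $0.2$, we have $\psi_1 - \psi_2 = 0.2\, \bbE(Y^1 - Y^2)$. Criterion~\ref{crit:comp} holds, yet $Q_1$ makes treatment 1 less likely. That property must therefore be read as part of what it means to target a treatment. Theorem~\ref{thm:main} needs no such convention.
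\end{remark}

\section{Discussion} \label{sec:discussion}

Common overlap is necessary for a reason unrelated to the form of the parameters: without it, a single observed distribution can be compatible with each link in a cycle of strict dominance relations. The condition is also sufficient, by the trimming idea of \citet{mcclean2024}. When $\bbP(V \in C_V) > 0$, the parameters $\bbE\{ Y^a \one(V \in C_V) \}$ satisfy Criterion~\ref{crit:comp} by iterated expectations, and they are identifiable because $\pi_a(X) > 0$ almost surely on $\{V \in C_V\}$.

\bigskip

Like the original argument, ours uses the freedom to choose the conditional outcome means, and some such freedom is essential. If one assumed $\bbE(Y^a \mid X) = \alpha(X) + \beta_a$ in Section~\ref{sec:example}, then every $\bbE(Y^a)$ would be identifiable without common overlap. The proof does apply to any submodel of $\cM$ that contains the two laws it constructs. Determining which restrictions on the outcomes allow less overlap is a natural further question.

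\begin{thebibliography}{9}

\bibitem[Baker and Kramer(2002)]{baker2002}
S.~G. Baker and B.~S. Kramer.
\newblock The transitive fallacy for randomized trials: If A bests B and B bests C in separate trials, is A better than C?
\newblock \emph{BMC Medical Research Methodology}, 2:13, 2002.

\bibitem[Condorcet(1785)]{condorcet1785}
Marquis de Condorcet.
\newblock \emph{Essai sur l'application de l'analyse \`a la probabilit\'e des d\'ecisions rendues \`a la pluralit\'e des voix}.
\newblock Imprimerie Royale, Paris, 1785.

\bibitem[Lopez and Gutman(2017)]{lopez2017}
M.~J. Lopez and R.~Gutman.
\newblock Estimation of causal effects with multiple treatments: a review and new ideas.
\newblock \emph{Statistical Science}, 32(3):432--454, 2017.

\bibitem[Mazaheri et~al.(2023)]{mazaheri2023}
B.~Mazaheri, S.~Jain, M.~Cook, and J.~Bruck.
\newblock Omitted labels induce nontransitive paradoxes in causality.
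\newblock arXiv:2311.06840, 2023.

\bibitem[McClean et~al.(2024)]{mcclean2024}
A.~McClean, Y.~Li, S.~Bae, M.~A. McAdams-DeMarco, I.~D\'iaz, and W.~Wu.
\newblock Comparing causal parameters with many treatments and positivity violations.
\newblock arXiv:2410.13522, 2024.

\bibitem[Okumura(2025)]{okumura2025}
Y.~Okumura.
\newblock Aggregating incomplete rankings.
\newblock \emph{Mathematical Social Sciences}, 2025.

\bibitem[Okumura(2026)]{okumura2026}
Y.~Okumura.
\newblock Testing a graph-theoretic condition for aggregating incomplete rankings: a technical note.
\newblock arXiv:2605.20679, 2026.

\bibitem[Roessler et~al.(2021)]{roessler2021}
M.~Roessler, J.~Schmitt, and O.~Schoffer.
\newblock Can we trust the standardized mortality ratio? A formal analysis and evaluation based on axiomatic requirements.
\newblock \emph{PLoS ONE}, 16(9), 2021.

\bibitem[Xu et~al.(2018)]{xu2018}
Y.~Xu, H.~Zhao, X.~Shi, J.~Zhang, and N.~B. Shah.
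\newblock On strategyproof conference peer review.
\newblock arXiv:1806.06266, 2018.

\end{thebibliography}

\appendix

\vspace{0.4in}
\noindent {\LARGE \textbf{Appendix}}

\section{Proof of Theorem~\ref{thm:main}} \label{app:proof}

\begin{proof}
Read treatment labels modulo $d$. Let $H = \one\{ \min_b \pi_b(X) = 0 \}$, and let $J = J(X)$ be the first treatment attaining the minimum. By the definition of $C_V$, the events $\{V \in C_V\}$ and $\{ \bbE(H \mid V) = 0 \}$ agree up to a null set. Take $U \sim \text{Unif}(0,d)$ independent of $(X,A)$, and set
\[
R_b = (b - J) \bmod d \ \in \{0,\dots,d-1\},
\qquad
Y^b = y_0 + (y_1 - y_0)\, \one( U < H R_b ).
\]
Let $a$ be a treatment whose parameter $\psi_a$ is smallest under this law. Form a second law by replacing $R_a$ with $R_{a-1} + 1$ in the definition of $Y^a$. Both laws lie in $\cM$, because their potential outcomes are functions of $(X,U)$.

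\medskip

We have $R_a = R_{a-1} + 1$ unless $J = a$. The replacement therefore changes $Y^a$ only where $H=1$ and $J=a$. There $\pi_a(X) = 0$, so $A \neq a$ almost surely. The observed data are thus unchanged, and by identifiability $\psi_a \leq \psi_{a-1}$ under the second law as well. Under that law,
\[
\bbE(Y^a \mid V) - \bbE(Y^{a-1} \mid V) = \frac{y_1 - y_0}{d}\, \bbE(H \mid V).
\]
By \eqref{eq:strict}, this nonnegative difference cannot be almost surely positive. Hence $\bbP(V \in C_V) = \bbP\{ \bbE(H \mid V) = 0 \} > 0$.
\end{proof}

\section{Identifiability of stochastic interventions} \label{app:id}

Our definition of identifiability is the one in Section~2.1 of \citet{mcclean2024}. Their appendix works with a support condition called $q$-weak positivity (Property~3 there). One might also ask for identifiability only at the true observed law. The following standard fact shows that Theorem~\ref{thm:main} covers these readings too.

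\begin{proposition} \label{prop:id}
\textbf{(Equivalent forms of identifiability)} Suppose $q$ is fixed in advance or determined by the law of $(X,A)$. Let $\bbP_0$ be an observed law induced by some member of $\cM$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\bbE(Y^Q)$ is identifiable;
\item[(ii)] $\bbE(Y^Q)$ is the same for all members of $\cM$ that induce $\bbP_0$;
\item[(iii)] for every $b$, $q(b \mid V) = 0$ almost surely on $\{ \pi_b(X) = 0 \}$ ($q$-weak positivity).
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (i) implies (ii). Assume (ii), take a member of $\cM$ inducing $\bbP_0$, and overwrite each $Y^b$ with a constant $y \in \{y_0,y_1\}$ on $\{ \pi_b(X) = 0 \}$. This preserves exchangeability and the observed law. Comparing the two choices of $y$ in \eqref{eq:stochastic} gives
\[
(y_1 - y_0) \sum_{b=1}^d \bbE\big[ q(b \mid V)\, \one\{ \pi_b(X) = 0 \} \big] = 0,
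\]
which is (iii). Finally, under (iii), consistency and exchangeability turn \eqref{eq:stochastic} into
\[
\bbE(Y^Q) = \sum_{b=1}^d \bbE\big[ q(b \mid V)\, \one\{ \pi_b(X) > 0 \}\, \bbE(Y \mid A=b, X) \big].
\]
The right-hand side depends only on the observed law, so (i) holds.
\end{proof}

\end{document}
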